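# GRAMFL: THE EXACT PRICE OF CLIENT COLLUSION IN PROXY MODEL DISTRIBUTION VIA CURVATURE-MATCHED CANCELLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proxy Model Distribution (PMD) hides the global model in federated learning by sending clients perturbed copies whose perturbations cancel in aggregation. Colluding clients can exploit the same cancellation. Given the sets of clients that may collude, whose perturbations should cancel whose, and what must this cost? We answer both questions for high-dimensional strongly convex objectives with Lipschitz Hessians. Keeping every coalition at distance $s$ from the final model adds, asymptotically, exactly $\chi s^2$ to the minimax squared gradient norm. Here $\chi$ is the value of a semidefinite program determined by the coalitions and the Gram matrix of the client Hessians. Its primal gives GramFL, a protocol that withstands unbounded computation on the entire proxy history. Its dual gives a matching recovery attack against every adaptive first-order protocol. If any $k$ of $N$ clients may collude and the Hessian dissimilarity is $\zeta$, the worst-case price is $\chi=\zeta^2k/(N-k)$.

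## 1 INTRODUCTION

Federated Learning (FL) (McMahan et al., 2017) gives every participant a copy of the model under training. PMD replaces these copies by degraded proxies (Zhu et al., 2024; Xu et al., 2025). CloakFL (Anonymous, 2026) builds each proxy from another client's drift, so that the perturbations nearly cancel at the server. Its experiments show that the perturbations also partly cancel within a coalition: 30% of the participants can sometimes recover the server's performance. Its theorem concerns convergence only, and protection is tested against a fixed list of attacks.

This raises a design question. Perturbations must cancel across the federation without canceling inside any potential coalition. Moreover, local training multiplies each perturbation by that client's Hessian, so even a zero-sum family leaves a residue. *Which pattern of cancellation leaves the smallest residue, and could a different kind of protocol do better?*

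Existing theory does not settle this. Learner-private optimization (Xu et al., 2021) has nearly matching bounds against one eavesdropper, for one-dimensional or separable objectives. Correlated noise has been optimized against colluding clients (Vithana et al., 2024; Rodio et al., 2025), but to protect client data and within classes of Gaussian mechanisms. Appendix B discusses this literature and the origins of our tools. To our knowledge, the following is the first exact characterization of global-model protection against colluding clients.

- **An exact price for every collusion structure.** One $N\times N$ semidefinite program determines the minimax cost of protection, including its leading constant (Theorem 3.1).
- **A recovery attack against all protocols.** In the worst case, the span of a coalition's local iterates passes close to the final model, however the proxies are chosen (Theorem 3.2).
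- **An optimal protocol.** GramFL attains this price in logarithmically many rounds (Theorem 4.1).
- **Explicit values.** We compute the price for threshold and symmetric collusion, and determine when it vanishes (Proposition 5.1).

## 2 PRELIMINARIES

### 2.1 Federated Learning

Write $\mathcal N_d=\mathcal N(0,I_d/d)$. Client $i\in[N]$ has the objective

$$F_i(w)=f_i(w)-\langle b_i,w\rangle,\qquad f_i(w)=\mathbb E_{\xi\sim\mathcal D_i}\,\ell_i(w;\xi),\qquad w\in\mathbb R^d.$$

The losses and distributions $(\ell_i,\mathcal D_i)_{i\in[N]}$ form the *instance*. The vectors $b_i\sim\tau\mathcal N_d$ are independent, for an arbitrary fixed $\tau>0$, and represent what only client $i$ knows. Let $F$, $f$ and $\bar b$ denote averages over clients, and let $w^\star$ minimize $F$.

### 2.2 Proxy Model Distribution

A *query* names a client $i$, a point $x$ and a batch size. The client sees $x$ and returns the average of $\nabla\ell_i(x;\xi)-b_i$ over a fresh batch. A *protocol* chooses queries from earlier answers and private randomness, without being told the instance. It then outputs a model $\hat w$, which the server keeps. It has *budget* $(Q,n)$ if each client receives at most $Q$ queries and uses at most $n$ samples in total.

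Each local training step is a query at a point the client knows. The definition therefore covers CloakFL with $T$ rounds of $E$ local steps, with $Q=TE$. It also covers quantized, masked and decoy proxies, as well as partial participation.

### 2.3 Threat Model

Let $\mathcal A$ be a nonempty family of nonempty proper subsets of $[N]$, and let $k=\max_{S\in\mathcal A}|S|$. The server knows $\mathcal A$, but not which coalition $S\in\mathcal A$ has formed.

The coalition follows the protocol. Its *view* consists of the whole instance, its own randomness, and its members' vectors $b_i$, queries and samples from all rounds. Based on this view, it chooses $m$ linear functionals of $(\hat w,w^\star)$ and learns their exact values. These represent limited validation access: for a linear predictor, they are predictions of the deployed model or noiseless labels of held-out inputs. An *attack* outputs any measurable function $u\in\mathbb R^d$ of this information. Averaging and fine-tuning are special cases.

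## 3 THEORETICAL ANALYSIS

### 3.1 Problem Formulation

An instance is *admissible* if it satisfies the following three assumptions.

**Assumption 3.1** (Regularity). *Each $f_i$ is $C^3$, with $\mu I\preceq\nabla^2f_i\preceq LI$ for some $\mu>0$, and $\|\nabla f_i(0)\|\le B$. Its Hessian is $M$-Lipschitz in operator norm.*

**Assumption 3.2** (Stochastic gradients). *Each $\ell_i(\cdot;\xi)$ is $C^2$ with $\|\nabla^2\ell_i\|\le L$. For every $w$, the error $\|\nabla\ell_i(w;\xi)-\nabla f_i(w)\|$ has second moment at most $\sigma^2$ and fourth moment at most $3\sigma^4$.*

**Assumption 3.3** (Curvature Gram matrix). *For a given $N\times N$ matrix $\Gamma\succeq0$ with $\Gamma\mathbf 1=0$, we have $\Gamma_f(w)\preceq\Gamma$ for all $w$, where*

$$\Gamma_f(w)_{ij}=\tfrac1d\operatorname{tr}\big[(\nabla^2f_i(w)-\nabla^2f(w))(\nabla^2f_j(w)-\nabla^2f(w))\big].$$

Put $\kappa=L/\mu$, and call $\zeta=(\operatorname{tr}\Gamma/N)^{1/2}$ the *Hessian dissimilarity*. The parameters $N,\mathcal A,\Gamma,\mu,L,M,B,\sigma,\tau$ are fixed throughout.

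A protocol is *$(s,m)$-protective* if, for every admissible instance, every $S\in\mathcal A$ and every attack,

$$\mathbb E\,\|u-\hat w\|^{-2}\le s^{-2}.\tag{1}$$

This implies $\mathbb E\|u-\hat w\|\ge s$ and $\Pr(\|u-\hat w\|\le ts)\le t^2$. The negative moment prevents a protocol from qualifying by hiding the model only on rare events. The minimax risk is

$$\mathcal R=\inf_{\substack{(s,m)\text{-protective protocols}\\ \text{with budget }(Q,n)}}\ \ \sup_{\text{admissible instances}}\ \mathbb E\|\nabla F(\hat w)\|^2 .$$

### 3.2 Main Result

Define the *price of collusion*

$$\chi=\inf\Big\{\frac{\langle C,\Gamma\rangle}{N^2}\ :\ C\succeq0,\quad C\mathbf 1=0,\quad C_{SS}\succeq\mathbf 1\mathbf 1^\top\ \text{for all }S\in\mathcal A\Big\},\tag{2}$$

where $C_{SS}$ is the principal submatrix indexed by $S$. Let $\omega=\sqrt\chi+\max_i\sqrt{\Gamma_{ii}}$.

**Theorem 3.1.** *Suppose $L\ge\mu+4\omega$. Along any sequence with $s\to0$, $n\to\infty$, $Q/\log n\to\infty$ and $kQ\le m=o(d)$,*

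$$\boxed{\ \mathcal R=\frac{\sigma^2}{Nn}+\chi s^2+o\Big(\frac1n+s^2\Big).\ }$$

The first term is the usual statistical error, and the second is the cost of protection. The condition on $L$ leaves the Hessians room to vary as much as $\Gamma$ allows. It is used only for the lower bound.

That bound comes from a single attack. Let $V_S$ be the span of all points queried at members of $S$. The *span attack* outputs the orthogonal projection $u_S$ of $\hat w$ onto $V_S$. This requires $\dim V_S\le kQ$ measurements.

**Theorem 3.2.** *Suppose $L\ge\mu+4\omega$ and $\epsilon\in(0,\frac12]$. There is a distribution $\pi$ on $\mathcal A$ and, for all large $d$, a random quadratic instance with the following property. For every protocol with budget $(Q,n)$ and $kQ\le\epsilon d$, with probability at least $1-\epsilon$ the instance is admissible and*

$$\|\nabla F(\hat w)\|^2\ge(1-\epsilon)^4\Big(\frac{\sigma^2}{N(n+\sigma^2/\tau^2)}+\chi\sum_{S\in\mathcal A}\pi_S\|u_S-\hat w\|^2\Big).$$

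The instance gives each coalition an independent random piece of the global Hessian. To make $\nabla F(\hat w)$ small, the server must learn how that piece acts on $\hat w$. It can do so only by placing $\hat w$ near the span of that coalition's queries. The proofs are in Appendices C and E.

### 3.3 Comparison with CloakFL

Assumptions 3.3–3.5 of Anonymous (2026) require perturbations with unbiased average and size $O(1/r)$ in round $r$. By smoothness, the mean proxy loss then exceeds the server loss by only $O(1/r^2)$ in expectation. This is of lower order than their $O(1/r)$ convergence bound.

In contrast, consider an $(s,m)$-protective protocol with risk $R$. By strong convexity and the triangle inequality in $L^2$,

$$\mathbb E[F(\hat w)-F(w^\star)]\le\frac R{2\mu},\qquad \mathbb E[F(u)-F(w^\star)]\ge\frac\mu2\Big(s-\frac{\sqrt R}\mu\Big)_+^2 .$$

Take $s^2=\Lambda/n$ in Theorem 3.1. The server retains the rate $O(1/n)$. Every attack's excess loss is at least a fixed multiple of the server's, and this multiple approaches $(\mu/\sqrt\chi-1)_+^2$ as $\Lambda$ grows.

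Theorem 3.2 also shows that perturbation directions derived from training cannot improve the worst-case price. The parameters $B$ and $\tau$, which govern how far apart the local optima are, do not enter $\chi$.

## 4 GRAMFL

### 4.1 Perturbation Correlation

GramFL draws isotropic Gaussian perturbations whose covariance *across clients* is a feasible point $C$ of (2). The constraint $C\mathbf 1=0$ makes them cancel in aggregation. The constraint $C_{SS}\succeq\mathbf 1\mathbf 1^\top$ gives the members of $S$ a common component that no affine combination removes. The objective $\chi_C=\langle C,\Gamma\rangle/N^2$ bounds the variance that survives multiplication by the local Hessians.

### 4.2 Perturbation Magnitude

Given $\epsilon$, $s$ and $n$, let $q^2=1-\epsilon/\kappa$. Let $T\ge1$ be the least integer with $Z_T:=\sum_{r=0}^{T-1}q^{-2r}\ge s^{-2}$. Set

$$p_r=q^{-2r}/Z_T,\qquad \rho_r=s/\sqrt{p_r},\qquad n_r=\lceil np_r\rceil,\qquad\eta=1/L .$$

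**Algorithm 1** GramFL Training Procedure

1. Draw $w_0\sim\mathcal N_d$.
2. For $r=0,\dots,T-1$:
   - Draw independent $z_{r,1},\dots,z_{r,N},y_r\sim\mathcal N_d$.
   - Send client $i$ the proxy $\tilde w_{r,i}=w_r+\delta_{r,i}$, where $\delta_{r,i}=\rho_r\sum_l(C^{1/2})_{il}z_{r,l}$.
   - Client $i$ forms the average loss $\ell_{r,i}$ of $n_r$ fresh samples and returns $\tilde w^+_{r,i}=\tilde w_{r,i}-\eta(\nabla\ell_{r,i}(\tilde w_{r,i})-b_i)$.
   - Set $w_{r+1}=\frac1N\sum_i\tilde w_{r,i}^++\rho_r^{3/2}y_r$.
3. Return $\hat w=\sum_{r<T}p_rw_r$.

**Theorem 4.1.** *Let $C$ be feasible, $\epsilon\in(0,\frac12]$, $s\in(0,1]$, $n\ge\epsilon/s^2$ and $m\le d-3$. GramFL uses $T\le2+(2\kappa/\epsilon)\log(1/s)$ rounds and at most $n+T$ samples per client. For every admissible instance, coalition and attack,*

$$\big(\mathbb E\|\nabla F(\hat w)\|^2\big)^{1/2}\le\frac1{1-\epsilon}\Big(\frac{\sigma^2}{Nn}+\chi_Cs^2\Big)^{1/2}+cs^{3/2},\tag{3}$$

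$$\big(\mathbb E\|u-\hat w\|^{-2}\big)^{1/2}\le\frac d{d-m-2}\cdot\frac{1+c\sqrt s}{s}.\tag{4}$$

*The constant $c$ depends only on $C$, $\epsilon$ and the fixed parameters. In particular, it is independent of $d$.*

The difficulty in (4) is feedback, since each perturbation influences all later proxies. Appendix D handles this by translating the server's entire trajectory while leaving the coalition's view unchanged. The small noise $y_r$ absorbs the error that non-quadratic objectives introduce into this translation.

## 5 EVALUATION OF THE PRICE

Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$. Call $\Gamma$ *isotropic* if $\Gamma=\frac{N\zeta^2}{N-1}\Pi$, so that all pairs of clients are equally dissimilar.

**Proposition 5.1.**

*(a) Always $\chi\le\zeta^2k/(N-k)$. Equality holds if $\Gamma$ is isotropic and $\mathcal A$ contains all $k$-sets, or merely the blocks of a 2-design on $[N]$ with block size $k$.*

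*(b) Let $\Gamma$ be isotropic and let $\mathcal A$ cover $[N]$. Suppose a permutation group preserves $\mathcal A$ and is transitive on pairs $(i,S)$ with $i\in S\in\mathcal A$. Consider the walk that moves from a client to a uniform coalition containing it, and then to a uniform member of that coalition. If $\lambda_2$ is its second-largest eigenvalue, counted with multiplicity, then*

$$\chi=\frac{\zeta^2}{(N-1)\lambda_2}.$$

*(c) We have $\chi=0$ if and only if, for every $S\in\mathcal A$, some $\beta\in\ker\Gamma$ vanishes on $S$ and satisfies $\mathbf 1^\top\beta=N$.*

For isotropic $\Gamma$, this gives the following values.

| Possible coalitions | $\chi$ |
|---|---|
| Single clients | $\zeta^2/(N-1)$ |
| Blocks of a known partition into equal parts | $\zeta^2/(N-1)$ |
| Any 30% of the clients | $3\zeta^2/7$ |
| Any half of the clients | $\zeta^2$ |

Thus two known halves cost no more than individual clients, whereas an unknown half costs $N-1$ times as much. At a fixed colluding fraction, adding clients does not lower the price.

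When $\Gamma$ is the Gram matrix of the centered Hessians, part (c) has a direct meaning. The price vanishes exactly when, for each coalition, the global Hessian is an affine combination of the Hessians outside it.

## 6 CONCLUSION

The cost of protecting a federated model depends on which clients may collude and on how their curvatures differ. Program (2) combines these two inputs into one number. Correlated Gaussian proxies attain it, and in high dimension no adaptive first-order protocol does better in the worst case.

## A DISCUSSIONS & LIMITATIONS

**Scope.** The results are theoretical and concern strongly convex objectives and clients that follow the protocol. GramFL uses full participation, one local step per round and growing batches. The lower bound is a worst-case statement, so drift-based directions may still help on particular neural networks.

**Dimension.** Some restriction on $Q/d$ is necessary. For noiseless quadratics, $d+1$ fixed queries per client determine $F$ while telling the clients nothing.

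**Validation access.** The lower bound needs $kQ$ scalar measurements, and we do not determine the price for smaller $m$. Access to the deployed model is not essential for obtaining a good model. Measuring $w^\star$ instead gives its projection onto $V_S$, which is at least as close to $w^\star$ as $u_S$ is.

**Knowledge of $\Gamma$.** The optimal covariance depends on $\Gamma$. The choice $C=\frac{kN}{N-k}\Pi$ attains the upper bound in Proposition 5.1(a) without that knowledge.

## B RELATED WORK

### B.1 Model Protection and Correlated Noise

Tsitsiklis et al. (2018) and Xu et al. (2021) study how many queries are needed to hide a solution from an observer of all queries. Maity & Chakrabarti (2025) and Kherani & Mitra (2026) protect federated models from uplink eavesdroppers, the latter through a Fisher information analysis. Our adversaries are the clients that evaluate the gradients.

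Canceling Gaussian noise is well established in data privacy (Imtiaz et al., 2019; Allouah et al., 2024; Vithana et al., 2024). The closest design is that of Rodio et al. (2025), who choose a covariance across agents by semidefinite programming. The new point about (2) is that its dual constructs hard objectives, which makes its value optimal among all protocols.

### B.2 Proof Techniques

Hessian similarity is standard in distributed optimization (Arjevani & Shamir, 2015), and iterate averaging follows Polyak & Juditsky (1992). Conditioning a Gaussian matrix on adaptive queries is a known technique (Simchowitz et al., 2018). The span attack resembles learned model soups (Wortsman et al., 2022). The coalition constraints parallel span programs and their witness sizes (Karchmer & Wigderson, 1993; Reichardt, 2009).

The protection proof adapts the van Trees method (Gill & Levit, 1995), using Hardy's inequality to obtain a negative moment. Its unobservable translation is analogous to the undetectable inputs of control theory (Pasqualetti et al., 2013).

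## C PROOF OF THEOREM 3.2

### C.1 Additional Notation

Let $\mathcal W_S$ be the set of $\alpha\in\mathbb R^N$ supported on $S$ with $\mathbf 1^\top\alpha=1$. For $C\succeq0$, the constraint $C_{SS}\succeq\mathbf 1\mathbf 1^\top$ is equivalent to $\alpha^\top C\alpha\ge1$ on $\mathcal W_S$.

A *GOE matrix* is $G=(Y+Y^\top)/\sqrt{2d}$, where $Y$ is $d\times d$ with independent standard normal entries. Its law is orthogonally invariant, and $\operatorname{Cov}(Gx)=(\|x\|^2I+xx^\top)/d$. As $d\to\infty$, $\|G\|\to2$ in probability (Anderson et al., 2010).

### C.2 Key Lemmas

**Lemma C.1** (Duality). *The value $\chi$ is the largest $t\ge0$ for which there are a distribution $\pi$ on $\mathcal A$ and vectors $\alpha_S\in\mathcal W_S$ such that*

$$t\sum_S\pi_Sa_Sa_S^\top\preceq\Gamma,\qquad a_S:=N\alpha_S-\mathbf 1.\tag{5}$$

*Proof.* For feasible $C$ we have $a_S^\top Ca_S=N^2\alpha_S^\top C\alpha_S\ge N^2$. Pairing (5) with $C$ therefore gives $t\le\chi$. It remains to attain $t=\chi$, and we may assume $\chi>0$.

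Let $\mathcal C=\{C\succeq0:C\mathbf 1=0,\ \operatorname{tr}C=1\}$. Let $\mathcal K$ be the convex hull of the matrices $(N\alpha-\mathbf 1)(N\alpha-\mathbf 1)^\top$ with $\alpha\in\bigcup_S\mathcal W_S$. For $C\in\mathcal C$, put $v(C)=N^{-2}\inf_{K\in\mathcal K}\langle C,K\rangle$. Either $v(C)=0$ or $C/v(C)$ is feasible. In both cases, $\inf_K\langle C,\chi K-\Gamma\rangle\le0$.

A bilinear function on two convex sets, one of them compact, satisfies the minimax equality (Sion, 1958). Hence $\inf_K\max_{C\in\mathcal C}\langle C,\chi K-\Gamma\rangle\le0$. Since $K\mathbf 1=\Gamma\mathbf 1=0$, there are $K_j\in\mathcal K$ with $\chi K_j\preceq\Gamma+I/j$.

In $K_j$, replace the vectors belonging to each coalition by their weighted mean. This can only decrease $K_j$ in the semidefinite order, so we may take $K_j=\sum_S\pi_S^ja_S^j(a_S^j)^\top$. Pass to a subsequence with $\pi^j\to\pi$. Whenever $\pi_S>0$, the vectors $a_S^j$ are bounded and converge along a further subsequence. Discard the other terms, which are positive semidefinite, and take the limit. ∎

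**Lemma C.2** (Adaptive queries). *Let $(G_S)_{S\in\mathcal A}$ be independent GOE matrices. Suppose a bounded number of products $G_Sx$ are revealed, with $S$ and $x$ chosen adaptively. Let $P_S$ project onto the orthogonal complement of the points queried at $G_S$. Conditionally on the transcript, $(G_S)_S$ has the law of $(A_S+P_SG'_SP_S)_S$, where the $A_S$ are known and the $G'_S$ are independent GOE matrices.*

*Proof.* We use induction on the number of queries. Given the past, the next query $(S,x)$ is fixed. If $P_Sx=0$, its answer is already known. Otherwise let $e=P_Sx/\|P_Sx\|$ and $P'=P_S-ee^\top$. The answer is equivalent to $P_SG'_Se$, which determines $P_SG'_SP_S-P'G'_SP'$. By orthogonal invariance, it is independent of $P'G'_SP'$. The other matrices are unaffected. ∎

### C.3 The Hard Instance

Take $\pi$ and $\alpha_S$ from Lemma C.1 with $t=\chi$, and set $t_S=(1-\epsilon)^2\chi\pi_S$. With independent GOE matrices $G_S$, define

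$$H_i=(\mu+2\omega)I+N\sum_S\sqrt{t_S}\,\alpha_{S,i}G_S,\qquad \ell_i(w;\xi)=\tfrac12w^\top H_iw+\langle\xi,w\rangle,\qquad\xi\sim\sigma\mathcal N_d .$$

The matrix $G_S$ appears only at members of $S$. The average Hessian is $H=(\mu+2\omega)I+\sum_S\sqrt{t_S}\,G_S$.

**Admissibility.** The matrix $H_i-(\mu+2\omega)I$ is a GOE matrix multiplied by

$$\Big(\sum_St_S(a_{S,i}+1)^2\Big)^{1/2}\le(1-\epsilon)\big(\sqrt{\Gamma_{ii}}+\sqrt\chi\big)\le(1-\epsilon)\omega,$$

by Minkowski's inequality and (5). Thus $\mu I\preceq H_i\preceq LI$ for all $i$ with probability tending to one.

Next, let $\Theta_{SS'}=d^{-1}\operatorname{tr}(G_SG_{S'})$. By the law of large numbers, $\Theta\to I$ in probability. For every $x\in\mathbb R^N$,

$$x^\top\Gamma_fx=\frac1d\Big\|\sum_S\sqrt{t_S}\,(a_S^\top x)G_S\Big\|_F^2\le\|\Theta\|(1-\epsilon)^2x^\top\Gamma x.$$

The remaining conditions are immediate. For large $d$, the instance is therefore admissible with probability at least $1-\epsilon/2$.

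**The unknown part of the gradient.** We work under the unconditioned Gaussian law and give the server additional information. At the start, reveal its random seed and the vectors $\xi-b_i$ for all $n$ potential samples of each client $i$. On a query $(i,x)$, reveal $G_Sx$ for every $S\ni i$. This determines all the actual answers.

Given the initial information, $\bar b$ is Gaussian with covariance $vI/d$, where

$$v=\frac{\sigma^2}{N(n+\sigma^2/\tau^2)}.$$

The rest of the transcript is a function of the initial information and the $G_S$. Given the full transcript, $\bar b$ therefore keeps this law and remains independent of the $G_S$.

The matrix $G_S$ has been queried exactly on $V_S$. Put $x_S=P_S\hat w=\hat w-u_S$. By Lemma C.2, the gradient $g=H\hat w-\bar b$ is conditionally Gaussian, with some mean $g_0$ and covariance

$$\Sigma=\frac1d\Big[vI+\sum_St_S\big(\|x_S\|^2P_S+x_Sx_S^\top\big)\Big].$$

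Let $D=v+\sum_St_S\|x_S\|^2$. If $D=0$ there is nothing to prove. Otherwise, $\dim V_S\le\epsilon d$ gives $\operatorname{tr}\Sigma\ge(1-\epsilon)D$, and we also have $\|\Sigma\|\le2D/d$. Conditionally on the transcript,

$$\mathbb E\|g\|^2\ge\operatorname{tr}\Sigma,\qquad\operatorname{Var}\|g\|^2=2\operatorname{tr}\Sigma^2+4g_0^\top\Sigma g_0\le4\|\Sigma\|\,\mathbb E\|g\|^2 .$$

By Chebyshev's inequality, $\|g\|^2\ge(1-\epsilon)^2D$ except with probability at most $16/(\epsilon^2d)$. This is at most $\epsilon/2$ for large $d$. Substituting $t_S$ and intersecting with the admissibility event proves the theorem. ∎

## D PROOF OF THEOREM 4.1

### D.1 Additional Notation

Write $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$, using the operator norm for matrices. Constants in $O(\cdot)$ have the same dependence as $c$.

Minimality of $T$ gives $Z_{T-1}<s^{-2}$. For $T\ge2$ this implies $q^{-2(T-2)}<s^{-2}$, which yields the round bound. The sample bound follows from $\sum_rp_r=1$. Since $Z_T=1+q^{-2}Z_{T-1}$ and $q^2\ge\frac12$, we have $\rho_r=\rho_0q^r$ with $1\le\rho_0^2\le3$. Also $\rho_r\ge s$, and

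$$\sum_r\rho_r^{-2}=s^{-2},\qquad\sum_r\rho_r^{-a}=O(s^{-a})\ \ \text{for }a\in\{\tfrac12,1\},\qquad n_r^{-1}\le\rho_r^2/\epsilon.\tag{6}$$

Put $e_r=w_r-w^\star$, $H_i=\nabla^2f_i(w^\star)$ and $H=\nabla^2f(w^\star)$. The sampling error is

$$\nu_r=\frac1N\sum_i(\nabla\ell_{r,i}-\nabla f_i)(\tilde w_{r,i}).$$

Given the past and the current proxies, $\nu_r$ is centered, with second moment at most $\sigma^2/(Nn_r)$. Expanding its fourth moment gives $\|\nu_r\|_{L^4}=O(n_r^{-1/2})=O(\rho_r)$.

### D.2 Key Lemmas

**Lemma D.1.** *We have $\|e_r\|_{L^4}=O(\rho_r)$ and $\|\tilde w_{r,i}-w^\star\|_{L^4}=O(\rho_r)$.*

*Proof.* The perturbations sum to zero, and $w\mapsto w-\eta\nabla F(w)$ is a $(1-1/\kappa)$-contraction fixing $w^\star$. Hence

$$\|e_{r+1}\|\le(1-1/\kappa)\|e_r\|+\frac1N\sum_i\|\delta_{r,i}\|+\eta\|\nu_r\|+\rho_r^{3/2}\|y_r\|.$$

The last three terms are $O(\rho_r)$ in $L^4$. Moreover, $\|w^\star\|\le(B+\|\bar b\|)/\mu$ gives $\|e_0\|_{L^4}=O(1)$. Unroll the recursion, using $1-1/\kappa<q$. The second claim follows from $\|\delta_{r,i}\|_{L^4}=O(\rho_r)$. ∎

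**Lemma D.2.** *If $Y$ has a positive $C^1$ density $\varphi$ on $\mathbb R^{d'}$ with $d'\ge3$, then for every $u\in\mathbb R^{d'}$,*

$$\mathbb E\|Y-u\|^{-2}\le(d'-2)^{-2}\,\mathbb E\|\nabla\log\varphi(Y)\|^2.$$

*Proof.* Hardy's inequality states that $\int\psi^2/\|x-u\|^2\le4(d'-2)^{-2}\int\|\nabla\psi\|^2$ for $\psi\in H^1(\mathbb R^{d'})$. If the right side of the claim is finite, apply this to $\psi=\sqrt\varphi$. ∎

### D.3 Convergence

Let $A=I-\eta H$ and $g_r=\nu_r+\frac1N\sum_iH_i\delta_{r,i}$. Expanding each $\nabla f_i$ at $w^\star$ and using Lemma D.1 gives

$$e_{r+1}=Ae_r-\eta g_r+\Delta_r,\qquad\|\Delta_r\|_{L^2}=O(\rho_r^{3/2}).$$

Here $\Delta_r$ consists of the Taylor remainders and $\rho_r^{3/2}y_r$. Since $\|A\|\le1-1/\kappa<q^{3/2}$,

$$e_r=-\eta\sum_{j<r}A^{r-1-j}g_j+O_{L^2}(\rho_r^{3/2}).$$

By (6), $\sum_rp_r\rho_r^{3/2}=O(s^{3/2})$ and $\sum_rp_r\rho_r=O(s)$. The latter gives $\|\hat w-w^\star\|_{L^4}=O(s)$, so $\nabla F(\hat w)=H(\hat w-w^\star)+O_{L^2}(s^2)$. Consequently,

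$$\nabla F(\hat w)=-\sum_jU_jg_j+O_{L^2}(s^{3/2}),\qquad U_j=\eta H\sum_{r=j+1}^{T-1}p_rA^{r-1-j}.$$

For an eigenvalue $t\in[1/\kappa,1]$ of $\eta H$, the corresponding eigenvalue of $U_j$ is nonnegative and at most

$$p_j\,t\sum_{l\ge0}q^{-2(l+1)}(1-t)^l=\frac{p_j\,t}{t-\epsilon/\kappa}\le\frac{p_j}{1-\epsilon}.$$

Conditionally on $(b_i)_i$, the $U_j$ are deterministic and the $g_j$ are martingale differences. The two parts of $g_j$ are uncorrelated. Since $C\mathbf 1=0$,

$$\sum_{i,l}C_{il}\,\frac{\operatorname{tr}(H_iH_l)}d=\langle C,\Gamma_f(w^\star)\rangle\le N^2\chi_C .$$

It follows that

$$\mathbb E\|g_j\|^2\le\frac{\sigma^2}{Nn_j}+\chi_C\rho_j^2\le\frac1{p_j}\Big(\frac{\sigma^2}{Nn}+\chi_Cs^2\Big).$$

Summing the variances of the orthogonal terms $U_jg_j$ and using $\sum_jp_j=1$ proves (3).

### D.4 Protection

Fix $S\in\mathcal A$, a member $i_0\in S$ and a client $j\notin S$. All densities below are conditional on every client's samples and on the attack's random seed. All $L^p$ norms are unconditional.

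**Step 1: the joint density.** Consider the random vector

$$X=\big((b_i)_{i\ne j},\ w^\star,\ w_0,\dots,w_T,\ (z_{r,l})_{r,l}\big).$$

It determines the remaining Gaussian variables through

$$b_j=N\nabla f(w^\star)-\sum_{i\ne j}b_i,$$

$$y_r=\rho_r^{-3/2}\Big[w_{r+1}-w_r+\frac\eta N\sum_i\nabla\ell_{r,i}(\tilde w_{r,i})-\eta\nabla f(w^\star)\Big].\tag{7}$$

This change of variables is block triangular, and $\nabla f$ is a diffeomorphism. Hence $X$ has a positive $C^1$ density $\varphi$, with

$$\log\varphi=\text{const}+\log\det\nabla^2f(w^\star)-\frac d2\Big(\sum_i\frac{\|b_i\|^2}{\tau^2}+\|w_0\|^2+\sum_{r,l}\|z_{r,l}\|^2+\sum_r\|y_r\|^2\Big).\tag{8}$$

**Step 2: an unobservable translation.** Since $C_{SS}\succeq\mathbf 1\mathbf 1^\top$, the functional $C^{1/2}\alpha\mapsto\mathbf 1^\top\alpha$, for $\alpha$ supported on $S$, is well defined and has norm at most one. Thus there is $\gamma\in\mathbb R^N$ with $\|\gamma\|\le1$ and $(C^{1/2}\gamma)_i=1$ for all $i\in S$. The vector $\beta=\mathbf 1-C^{1/2}\gamma$ then vanishes on $S$.

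Let $o=\tilde w_{T-1,i_0}$ and

$$J=\nabla^2f(o)^{-1}\,\frac1N\sum_i\beta_i\nabla^2f_i(o),\qquad\text{so that }\|J\|=O(1).$$

For $h\in\mathbb R^d$, let $\Phi_h$ fix $(b_i)_{i\ne j}$ and act on the other coordinates by

$$w_r\mapsto w_r+h,\qquad z_{r,l}\mapsto z_{r,l}-\gamma_lh/\rho_r,\qquad w^\star\mapsto w^\star+Jh.$$

Under this map, $\tilde w_{r,i}\mapsto\tilde w_{r,i}+\beta_ih$ and $\hat w\mapsto\hat w+h$. The coalition's view is unchanged. In particular, $o$ and $J$ are unchanged, so $\Phi_h\Phi_{h'}=\Phi_{h+h'}$.

**Step 3: reduction to a score.** Let $X^\circ=\Phi_{-\hat w}X$. The map $X\mapsto(X^\circ,\hat w)$ is a bijection onto $\{X:\hat w=0\}\times\mathbb R^d$. It is linear in the coordinates other than $w^\star$, and it translates $w^\star$ by a function of those coordinates. Its Jacobian is therefore constant.

Given $X^\circ$, the density of $\hat w$ is thus proportional to $h\mapsto\varphi(\Phi_hX^\circ)$. Its score at the realized point is

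$$\Psi=\nabla_h\log\varphi(\Phi_hX)\big|_{h=0}.$$

Given $X^\circ$, the view is fixed and $w^\star$ is an affine function of $\hat w$. Conditioning further on the $m$ measurements restricts the density of $\hat w$ to an affine subspace of dimension at least $d-m$. The restricted score is an orthogonal projection of $\Psi$.

The output $u$ is now fixed, and projecting it onto that subspace only brings it closer to $\hat w$. Applying Lemma D.2 and averaging gives

$$\mathbb E\|u-\hat w\|^{-2}\le\frac{\|\Psi\|_{L^2}^2}{(d-m-2)^2}.\tag{9}$$

**Step 4: the size of the score.** We differentiate (8) term by term.

The variables $z_{r,l}$ contribute $d\sum_{r,l}\gamma_lz_{r,l}/\rho_r$. By (6), this has $L^2$ norm $d\|\gamma\|/s\le d/s$.

The variables $w_0$ and $b_j$ contribute $-dw_0-dN\tau^{-2}J^\top Hb_j$, which has $L^2$ norm $O(d)$. The determinant contributes a vector of norm at most $\|J\|\,dM/\mu=O(d)$.

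By (7), the derivative of $y_r$ with respect to $h$ is $\eta\rho_r^{-3/2}(R_r+R_r')$, where

$$R_r=\frac1N\sum_i\beta_i\big[\nabla^2f_i(\tilde w_{r,i})-\nabla^2f_i(o)\big]+\big[\nabla^2f(o)-H\big]J,$$

$$R'_r=\frac1N\sum_i\beta_i(\nabla^2\ell_{r,i}-\nabla^2f_i)(\tilde w_{r,i}).$$

Lemma D.1, the inequality $\rho_{T-1}\le\rho_r$ and the Lipschitz condition give $\|R_r\|_{L^4}=O(\rho_r)$. By Hölder's inequality, $\|R_r^\top y_r\|_{L^2}=O(\rho_r)$.

The symmetric matrix $R'_r$ is independent of $y_r$. Each sample Hessian has squared Frobenius norm at most $dL^2$, and the samples are fresh. Therefore

$$\mathbb E\|R_r'y_r\|^2=\mathbb E\|R'_r\|_F^2/d=O(1/n_r)=O(\rho_r^2).$$

The variables $y_r$ thus contribute $O(d\sum_r\rho_r^{-1/2})=O(d/\sqrt s)$ in $L^2$. Altogether,

$$\|\Psi\|_{L^2}\le\frac ds\big(1+O(\sqrt s)\big),$$

and (9) proves (4). ∎

## E PROOFS OF THEOREM 3.1 AND PROPOSITION 5.1

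### E.1 Proof of Theorem 3.1

Fix $\epsilon\in(0,\frac12]$. The hypotheses imply $d\to\infty$, and eventually $kQ\le\epsilon d$.

**Lower bound.** Run any $(s,m)$-protective protocol with budget $(Q,n)$ on the instance of Theorem 3.2. Let $\mathcal G$ be the event in that theorem, and put $Y=\sum_S\pi_S\|u_S-\hat w\|^2$.

Since $m\ge kQ$, condition (1) applies to $u_S$ on every admissible instance. Convexity gives $\mathbb E[1_{\mathcal G}/Y]\le s^{-2}$. By Cauchy–Schwarz,

$$\mathbb E[1_{\mathcal G}Y]\ge\Pr(\mathcal G)^2s^2\ge(1-\epsilon)^2s^2 .$$

The worst-case risk is at least $\mathbb E[1_{\mathcal G}\|\nabla F(\hat w)\|^2]$, so

$$\mathcal R\ge(1-\epsilon)^6\Big(\frac{\sigma^2}{N(n+\sigma^2/\tau^2)}+\chi s^2\Big).$$

**Upper bound.** Choose a feasible $C$ with $\chi_C\le\chi+\epsilon$. Run GramFL with the parameters

$$n'=(1-\epsilon)n,\qquad s'=\max\big\{(1+\epsilon)s,\ \sqrt{\epsilon/n'}\big\}.$$

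Then $s'\to0$ and $T=O(\log n)$, so eventually $T\le Q$ and $n'+T\le n$. By (4) and $m=o(d)$, the protocol is eventually $(s,m)$-protective. By (3), its risk is at most

$$(1-\epsilon)^{-2}\Big[\frac{\sigma^2}{Nn'}+(\chi+\epsilon)\Big((1+\epsilon)^2s^2+\frac\epsilon{n'}\Big)\Big]+o\Big(\frac1n+s^2\Big).$$

Since $\epsilon$ is arbitrary, the two bounds prove the theorem. ∎

### E.2 Proof of Proposition 5.1

**(a)** For $\alpha\in\mathcal W_S$, we have $\alpha^\top\Pi\alpha=\|\alpha\|^2-1/N\ge1/k-1/N$. Hence $C=\frac{kN}{N-k}\Pi$ is feasible, and its value is $\zeta^2k/(N-k)$.

For the converse, take $\pi$ uniform on the $k$-sets or on the blocks of the design, and take $\alpha_S=1_S/k$. The matrix $\sum_S\pi_Sa_Sa_S^\top$ has constant diagonal entries and constant off-diagonal entries. It annihilates $\mathbf 1$ and has trace $N(N-k)/k$. It therefore equals $\frac{N(N-k)}{k(N-1)}\Pi$, and (5) holds with $t=\zeta^2k/(N-k)$.

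**(b)** By transitivity, all coalitions have size $k$ and all clients lie in equally many coalitions. Take $\pi$ uniform and $\alpha_S=1_S/k$. The transition matrix of the walk is $W=N\sum_S\pi_S\alpha_S\alpha_S^\top$, and

$$\sum_S\pi_Sa_Sa_S^\top=NW-\mathbf 1\mathbf 1^\top\preceq N\lambda_2\Pi.$$

The left side is nonzero and positive semidefinite, so $\lambda_2>0$. Lemma C.1 now gives $\chi\ge\zeta^2/((N-1)\lambda_2)$.

For the upper bound, let $P$ project onto the $\lambda_2$-eigenspace of $W$ within $\mathbf 1^\perp$. It commutes with the group. Averaging over the stabilizer of $S$ shows that the convex function $\alpha^\top P\alpha$ is minimized on $\mathcal W_S$ at $\alpha_S$. This minimum does not depend on $S$, so it equals $\langle P,W\rangle/N=\lambda_2\operatorname{tr}P/N$. Thus $C=NP/(\lambda_2\operatorname{tr}P)$ is feasible, and its value is $\zeta^2/((N-1)\lambda_2)$.

**(c)** By Lemma C.1, $\chi>0$ exactly when $N\alpha-\mathbf 1\in\operatorname{range}\Gamma$ for some $S\in\mathcal A$ and $\alpha\in\mathcal W_S$. Since $\operatorname{range}\Gamma\perp\mathbf 1$, this is equivalent to $\mathbf 1\in\operatorname{range}\Gamma+\mathbb R^S$, where $\mathbb R^S$ denotes the vectors supported on $S$.

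The orthogonal complement of that sum consists of the vectors in $\ker\Gamma$ that vanish on $S$. The membership therefore fails exactly when one such vector $\beta$ has $\mathbf 1^\top\beta\ne0$. Rescaling $\beta$ completes the proof. ∎
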